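# The Complexity of Pattern Discovery for Cost Partitioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal cost partitioning over all projections to at most $k$ variables gives strong heuristics, but known methods enumerate these projections. Pommerening et al. (2021) asked whether a projection that refutes a given operator count can be discovered efficiently. We show that the answer depends on whether negative costs are allowed.

For non-negative cost partitioning we give a discovery algorithm that enumerates only the goal variables of a pattern. If domain sizes, precondition sizes and the number of goal variables per pattern are bounded, it yields a $(1-\varepsilon)$-optimal cost partition in time $f(k,\varepsilon)\,\mathrm{poly}(N)$ on tasks of size $N$.

For general cost partitioning, enumeration is essentially optimal. Under the Strong Exponential Time Hypothesis, for $k\ge3$ and $\beta>0$, no admissible heuristic of any kind approximates its value within any factor in time $O(N^{k-1-\beta})$.

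On tasks with binary variables and with operators and goals of bounded size, we obtain matching bounds under the Exponential Time Hypothesis. Approximating the optimal cost partition over all projections with at most $N$ states takes time $N^{\Theta(\log\log N)}$ with non-negative costs and $N^{\Theta(\log N)}$ with general costs.

## Introduction

Optimal classical planners rely on admissible heuristics, and many of the best ones add up the goal distances of small projections of the task. Cost partitioning keeps the sum admissible by dividing the operator costs among the projections (Katz and Domshlak 2010). The shares may be required to be non-negative, or they may be *general*, which can give higher estimates (Pommerening et al. 2015). A natural target is the best partition over all patterns with at most $k$ variables (Pommerening, Röger, and Helmert 2013). The number of these patterns grows like the $k$-th power of the number of variables, and already $k=3$ is often out of reach.

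Pommerening et al. (2021) compute optimal cost partitions with Dantzig-Wolfe decomposition. A master problem proposes an *operator count*, and a projection contributes only if it refutes that count. In their experiments, fewer than 100 out of up to $10^7$ patterns usually suffice. To find these few, however, their algorithm still tries the candidates one by one. They therefore pose the *pattern discovery problem*: find a refuting abstraction directly from the operator count.

Other work avoids enumeration with hill climbing (Haslum et al. 2007) or counterexample-guided refinement (Rovner, Sievers, and Helmert 2019), or cuts it short when resources run out (Seipp 2019). Lagrangian decomposition (Pommerening et al. 2019) and learned cost partitions (Barral et al. 2026) work on a given collection. To our knowledge, no earlier method guarantees a fraction of the value of the full collection without enumerating it, and no lower bound showed when this is impossible.

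We give both such a method and such lower bounds. With non-negative costs, a projection that accepts an operator count also shows which few variables could cause it to be refuted. This leads to a search tree whose size, for bounded domain and precondition sizes, depends on the task only through its number of goal variables (Theorem 1). If patterns contain a bounded number of goal variables, we obtain a $(1-\varepsilon)$-optimal cost partition in time whose polynomial degree does not depend on $k$ (Theorem 2). Under standard assumptions, neither the error $\varepsilon$ nor the bounds on preconditions and goal variables can be dropped from the discovery algorithm (Proposition 1).

With general costs, nothing of this kind is possible under the Strong Exponential Time Hypothesis. The time needed is essentially the number of candidate patterns, even on tasks to which our algorithm applies (Theorem 3). The bound holds for every admissible heuristic, whether or not it uses abstractions or linear programs. Table 1 shows the resulting picture for tasks with binary variables and bounded operators and goals (Theorem 4).

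| Patterns | non-negative costs | general costs |
|---|---|---|
| at most $k$ variables | $k^{O(k)}\,\mathrm{poly}(N)$ | no $f(k)\,\mathrm{poly}(N)$ algorithm |
| at most $N$ abstract states | $N^{\Theta(\log\log N)}$ | $N^{\Theta(\log N)}$ |

Table 1: Time to approximate optimal cost partitioning within a fixed factor $1-\varepsilon$ on bounded tasks of size $N$. The lower bounds assume FPT $\ne$ W[1] in the first row and the Exponential Time Hypothesis in the second.

Our results are theoretical, and we have not evaluated the algorithm on benchmarks. After introducing notation, we treat non-negative costs, then general costs, and then compare the two on bounded tasks.

## Background

### Planning

We consider SAS$^+$ tasks with finite-domain variables, a set of operators $O$, an initial state and a goal. Preconditions, effects and the goal are partial assignments, and $\mathit{cost}(o)\ge0$ is rational. An operator *mentions* the variables in its precondition and effect. We use the following parameters:

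- $N$ is the encoding length of the task.
- $\gamma$ is the number of goal variables.
- $p\ge1$ bounds the number of preconditions of an operator.
- $s\ge p$ bounds the number of variables an operator mentions.

All heuristic values refer to the initial state, and $h^*$ is the optimal plan cost.

A *pattern* $P$ is a set of variables. The projection to $P$ ignores all other variables, and a *$P$-plan* is a plan of this projection. We write $h^P(c)$ for the cost of a cheapest $P$-plan under the cost function $c$. The set of all patterns with at most $k$ variables is $\mathrm{Sys}_k$. For $1\le g\le k$, its subset $\mathrm{Sys}_k^{g,d}$ consists of the patterns that contain at most $g$ goal variables and only variables with at most $d$ values.

### Cost Partitioning and Operator Counts

A *cost partition* over a collection $\mathcal P$ of patterns consists of functions $c_P:O\to\mathbb R$ with $\sum_{P\in\mathcal P}c_P\le\mathit{cost}$. Its value $\sum_P h^P(c_P)$ is admissible. We write $\mathrm{OCP}_\pm(\mathcal P)$ for the best value, and $\mathrm{OCP}_+(\mathcal P)$ for the best value with all $c_P\ge0$.

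An *operator count* is a vector $y\ge0$ indexed by $O$. It is *consistent* with $P$ if the projection has a unit flow from its initial state to its goal states that carries a total of exactly $y_o$ on the transitions of each operator $o$. The flow may only use transitions that lie on some $P$-plan. Such a flow decomposes into $P$-plans of total weight 1 and weighted cycles. By LP duality (Pommerening et al. 2015, 2021),

$$\mathrm{OCP}_\pm(\mathcal P)=\min\{\mathit{cost}\cdot y \mid y\ge0 \text{ is consistent with all } P\in\mathcal P\}.\tag{1}$$

With non-negative costs, the counts act as capacities instead. We allow $y_o=\infty$ and set $0\cdot\infty=0$. The *throughput* $\lambda_P(y)$ is the supremum of all $\lambda\ge0$ for which some random $P$-plan $\pi$ satisfies
$$\lambda\,\mathbb E[\text{number of uses of } o \text{ in } \pi]\le y_o\qquad\text{for all } o.$$
It is 0 if there is no $P$-plan. This is a path packing LP, and its dual gives

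$$\lambda_P(y)=\min\{c\cdot y\mid c\ge0,\ h^P(c)\ge1\},\tag{2}$$

with $\min\emptyset=\infty$. We call computing $\lambda_P(y)$ the *pricing problem* and a minimizer $c$ a *column*. The pattern $P$ provides a violated constraint $c\cdot y\ge h^P(c)$ with $c\ge 0$ exactly if $\lambda_P(y)<1$. Pattern discovery for non-negative costs thus amounts to finding a pattern of small throughput.

### Complexity Assumptions

The Exponential Time Hypothesis (ETH) states that 3-SAT with $\nu$ variables cannot be solved in time $2^{o(\nu)}$. The strong version (SETH) states that for every $\beta>0$ there is a clause width for which SAT cannot be solved in time $O(2^{(1-\beta)\nu})$ (Impagliazzo and Paturi 2001). In both cases we may assume that formulas have $O(\nu)$ clauses (Impagliazzo, Paturi, and Zane 2001).

Parameterized by solution size, Independent Set and Multicolored Clique are W[1]-hard and Hitting Set is W[2]-hard (Cygan et al. 2015). Partial Vertex Cover is also W[1]-hard (Guo, Niedermeier, and Wernicke 2007).

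## Discovery for Non-Negative Costs

Counterexample-guided pattern selection adds a variable on which one abstract plan fails (Rovner, Sievers, and Helmert 2019). We replace the single plan by a random plan drawn from an optimal flow, and branch on the variables that this plan is likely to test. There are few such variables, and adding only other non-goal variables can barely lower the throughput. A related distinction between heavy and light elements underlies the approximation scheme for Partial Vertex Cover by Marx (2008).

Throughout this section, fix $k$, $g$, $d$ and $0<\varepsilon<1$, and let
$$L=\min\{d^k,\ (k(d+1)^2)^s\}.$$

### Scoring Variables

Consider a non-empty pattern $P\in\mathrm{Sys}_k^{g,d}$. As in the label combination of Pommerening et al. (2021), we group operators into *classes*. Two operators are in the same class if they have the same precondition and effect on $P$. A class is described by $s$ triples, each giving a variable of $P$, a required value or none, and an assigned value or none. So there are at most $(k(d+1)^2)^s$ classes.

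Class $C$ gets the capacity $Y_C=\sum_{o\in C}y_o$. An operator $o\in C$ gets the *share* $\theta_o=y_o/Y_C$. If $Y_C$ is $0$ or $\infty$, one operator of $C$ with maximal $y_o$ gets share 1 and the others get share 0. In all cases the shares in a class sum to 1, and $Y_C\theta_o\le y_o$.

Combining operators into classes does not change the throughput, since flow on a class can be split according to the shares. So the pricing problem is a flow LP on at most $d^k$ states, and it has a column that is constant on each class.

Suppose $\lambda_P(y)>0$. We take an optimal flow, scale it to a unit flow and cancel its cycles. If $\lambda_P(y)=\infty$, we take a simple path through classes of infinite capacity. Let $F_C$ be the total flow on class $C$, so that
$$\lambda_P(y)\,F_C\le Y_C.$$
Writing $[o]$ for the class of $o$, we define the *score* of a variable $v$ as
$$\mathit{score}_P(v)=\sum_{o \text{ has a precondition on } v}\min\{1,F_{[o]}\}\,\theta_o .$$
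A variable is *heavy* for $P$ if its score exceeds $\varepsilon/k$.

**Lemma 1.** *At most $pkL/\varepsilon$ variables are heavy for $P$.*

*Proof.* Each operator has at most $p$ preconditions, and the shares in a class sum to 1. So the scores sum to at most $p\sum_C\min\{1,F_C\}$. The last sum is at most the number of classes. It is also at most $\sum_CF_C$, which is the expected length of a simple path in the projection and hence below $d^k$. The scores therefore sum to at most $pL$. ∎

**Lemma 2.** *Let $\lambda_P(y)>0$ and $P\subseteq Q$ with $|Q|\le k$. If $Q\setminus P$ contains no goal variable and no variable that is heavy for $P$, then $\lambda_Q(y)\ge(1-\varepsilon)\lambda_P(y)$.*

*Proof.* Draw a path from a path decomposition of the unit flow. Independently, draw one representative of each class, choosing $o$ with probability $\theta_o$. Replace every occurrence of a class on the path by its representative. The result is a random $P$-plan $\pi$.

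The expected number of uses of $o$ in $\pi$ is $F_{[o]}\theta_o$, and $\lambda_P(y)F_{[o]}\theta_o\le y_o$. The class $[o]$ occurs on the path with probability at most $\min\{1,F_{[o]}\}$, so $o$ occurs in $\pi$ with probability at most $\min\{1,F_{[o]}\}\theta_o$. Hence the probability that $\pi$ contains a precondition on $v$ is at most $\mathit{score}_P(v)$.

Let $E$ be the event that $\pi$ contains no precondition on any variable of $Q\setminus P$. By the union bound, $\Pr[E]\ge1-\varepsilon$. If $E$ holds, then $\pi$ is a $Q$-plan, because neither its operators nor the goal test the additional variables. Conditioning on $E$ increases each expected number of uses by a factor of at most $1/(1-\varepsilon)$. The conditioned plan thus witnesses $\lambda_Q(y)\ge(1-\varepsilon)\lambda_P(y)$. ∎

Reusing one representative per class matters here. With a fresh choice at every step, a path could test exponentially many variables in $k$, even when operators are small.

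### The Discovery Algorithm

The algorithm starts from goal variables and then adds only heavy variables.

1. Inspect every non-empty set of at most $g$ goal variables with at most $d$ values each.
2. To inspect $P$, solve its pricing problem.
   - (a) If $\lambda_P(y)=0$, stop and return $P$.
   - (b) Otherwise, if $|P|<k$, inspect $P\cup\{v\}$ for every non-goal variable $v\notin P$ that has at most $d$ values and is heavy for $P$.
3. Return an inspected pattern of minimal throughput, or the empty pattern if none was inspected.

**Theorem 1.** *For every task and every $y\in[0,\infty]^O$, the algorithm solves at most $\gamma^g(pkL/\varepsilon)^k$ pricing problems and returns $P\in\mathrm{Sys}_k^{g,d}$ with*
$$(1-\varepsilon)\,\lambda_P(y)\le\lambda_Q(y)\qquad\text{for all }Q\in\mathrm{Sys}_k^{g,d}.$$

*Proof.* Step 1 creates at most $\gamma^g$ search trees. Each has at most $k$ layers, and by Lemma 1 its branching factor is at most $b=pkL/\varepsilon\ge k$. So each has at most $kb^{k-1}\le b^k$ nodes.

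The inequality is trivial if the algorithm stops in step 2(a). It is also trivial if $Q$ has no goal variable, since then $\lambda_Q(y)=\infty$. Otherwise the set of goal variables of $Q$ is inspected in step 1. Let $P'$ be a maximal inspected subset of $Q$ that contains this set. No variable of $Q\setminus P'$ is heavy for $P'$, or step 2(b) would have inspected a larger subset. Lemma 2 gives $\lambda_Q(y)\ge(1-\varepsilon)\lambda_{P'}(y)\ge(1-\varepsilon)\lambda_P(y)$. ∎

In particular, the algorithm finds a violated constraint whenever some pattern in the collection has throughput below $1-\varepsilon$.

### The Master Problem

With non-negative columns, the master problem is a packing LP. We solve it with the method of Garg and Könemann (2007), which bounds the number of discovery calls. We include the analysis because our oracle is approximate and costs can be zero.

**Theorem 2.** *For every task, a non-negative cost partition over $\mathrm{Sys}_k^{g,d}$ with value at least $(1-\varepsilon)\,\mathrm{OCP}_+(\mathrm{Sys}_k^{g,d})$ can be computed in time*
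$$\gamma^g\,(3pkL/\varepsilon)^k\,\mathrm{poly}(N,d^k,1/\varepsilon).$$
*For fixed $p$, $d$ and $g$ this is $f(k,\varepsilon)\,\mathrm{poly}(N)$. For fixed $s$, $d$, $g$ and $\varepsilon$ it is $k^{O(k)}\,\mathrm{poly}(N)$.*

*Proof.* Let $\eta=\varepsilon/3$, let $\mathit{OPT}$ be the optimal value, and let $\mu$ be the number of operators with positive cost. Each of these operators has a weight $w_o$, initially 1, and a *load*, initially 0. We set $y_o=w_o/\mathit{cost}(o)$ for them and $y_o=\infty$ for all other operators. Let $W=\sum_ow_o$ and $\lambda^*=\min_Q\lambda_Q(y)$.

All entries of $y$ are positive. So $\lambda^*=0$ iff some pattern has no plan, which means $\mathit{OPT}=\infty$. Likewise, $\lambda^*=\infty$ iff every pattern has a plan of cost 0, which means $\mathit{OPT}=0$. One call of the discovery algorithm recognizes both cases and provides an optimal partition for them. Assume that neither holds.

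For an optimal partition, (2) gives $\lambda^*h^Q(c_Q)\le c_Q\cdot y$ for each $Q$. Summing over $Q$ yields
$$\lambda^*\cdot\mathit{OPT}\le W.\tag{3}$$

In round $t$, run the discovery algorithm with error $\eta$. It returns a pattern $P_t$ and a column $c_t$ with $h^{P_t}(c_t)\ge1$ and $c_t\cdot y\le\lambda^*/(1-\eta)$. In particular, $c_t$ vanishes on operators of cost 0. Let $\delta_t$ be maximal with $\delta_tc_t\le\mathit{cost}$. For each operator of positive cost, let $x_o=\delta_tc_t(o)/\mathit{cost}(o)\in[0,1]$. Add $x_o$ to its load and multiply $w_o$ by $1+\eta x_o$.

Stop as soon as the largest load $M$ reaches $\Lambda=\lceil\eta^{-2}\ln(2\mu)\rceil$. Every round raises some load by 1, so there are at most $\mu\Lambda$ rounds.

Round $t$ increases $W$ by $\eta\delta_t\,c_t\cdot y$. By (3), this is at most $\eta\delta_tW/((1-\eta)\mathit{OPT})$. Moreover, $1+\eta x\ge(1+\eta)^x$ for $x\in[0,1]$. With $D=\sum_t\delta_t$, the final value of $W$ therefore satisfies
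$$(1+\eta)^M\le W\le\mu\exp\left(\frac{\eta D}{(1-\eta)\mathit{OPT}}\right).$$
Take logarithms and use $\ln(1+\eta)\ge\eta-\eta^2/2$ and $\ln\mu\le\eta^2M$. This gives
$$D/M\ge(1-\eta)(1-2\eta)\,\mathit{OPT}\ge(1-\varepsilon)\,\mathit{OPT}.$$
Give each pattern $P$ the cost function $\sum_{t:P_t=P}\delta_tc_t/M$. These functions form a cost partition because all loads are at most $M$. Its value is at least $D/M$.

It remains to bound the size of the numbers. We take each $c_t$ from a basic solution of the dual pricing LP. The constraints of this LP do not depend on the weights, so $c_t$ has $\mathrm{poly}(N,d^k)$ bits. Each weight is a product of at most $\mu\Lambda$ factors of polynomial size. The time bound now follows from Theorem 1. ∎

In the propositional encoding of any fixed STRIPS domain, $d=2$ and $s$ is a constant. For fixed $g$ and $\varepsilon$, Theorem 2 then runs in polynomial time for patterns of up to $O(\log N/\log\log N)$ variables.

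### Necessity of the Restrictions

Theorem 1 is approximate, and it is efficient only for small $p$ and $g$. None of these three restrictions can be removed.

**Proposition 1.** *With parameter $k$, the following problems about $\lambda^*=\min\{\lambda_Q(y)\mid Q\in\mathrm{Sys}_k^{g,d}\}$ are W[1]-hard:*

1. *computing $\lambda^*$ exactly, for $p=d=2$ and $g=1$;*
2. *deciding whether $\lambda^*=0$, for $d=2$, $g=1$ and unbounded $p$;*
3. *deciding whether $\lambda^*=0$, for $p=1$ and $d=g=k$.*

*Proof.* For the first two claims, take a hypergraph. Create a binary variable $x_a$ for each vertex $a$ and a binary variable $x$. All are initially 0, and the goal is $x=1$. Each $x_a$ can be set to 1 by an operator with count 0. Each hyperedge $e$ has an operator with count 1 that requires $x_a=1$ for all $a\in e$ and sets $x=1$.

The throughput of $\{x\}\cup\{x_a\mid a\in S\}$ is the number of hyperedges disjoint from $S$. Minimizing it over $|S|\le k-1$ is Partial Vertex Cover in the case of graphs. Testing whether the minimum is 0 is Hitting Set in general.

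For the third claim, take a graph and $t=k-1\ge2$. Each vertex $a$ has a binary variable $x_a$ with initial value 0 and goal value 1. A counter has values $0,\dots,t-1$ and starts at 0. For each vertex or edge and each $i<t-1$, an operator moves the counter from $i$ to $i+1$ and sets the variables of that vertex or edge to 1. All counts are 1. A pattern with at most $k$ variables has no plan iff it consists of the counter and an independent set of size $t$. ∎

## Discovery for General Costs

Lemma 2 discards a small part of a flow. With general costs this is not allowed, because counts must be matched exactly. We now show that exact counts let a small projection enforce that its variables move in lockstep, although no operator mentions more than one of those being synchronized. We use this to hide a satisfying assignment of a formula in a pattern.

The construction combines two known ideas. Transition systems that iterate over all assignments were used to show that inferring short invariants is hard (Lahiri and Qadeer 2009; Feldman et al. 2020). Splitting the variables of a formula into blocks is the standard route to lower bounds under SETH (Pătraşcu and Williams 2010). It has also been applied to intersecting $k$ large automata (de Oliveira Oliveira and Wehar 2020). Our automata have three states, and the difficulty lies in finding the right ones to intersect.

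### Sweeping over All Assignments

Let $\varphi$ be a CNF formula with $\nu$ variables and $m$ clauses. Split its variables into $r$ blocks of size at most $\lceil\nu/r\rceil$. Let $A_j$ be the set of assignments to block $j$, in some fixed order. A *cell* is a pair $(j,a)$ with $a\in A_j$, and $j$ is its *level*. Let $n$ be the number of cells.

Each cell has a *status*, which is *open*, *active* or *closed*, and starts open. Cells read words over an alphabet $\Sigma$ with the following letters:

- $\mathsf{pick}_1,\dots,\mathsf{pick}_r$ and $\mathsf{close}_0,\dots,\mathsf{close}_r$,
- one letter for each clause,
- two idle letters $\mathsf{home}$ and $\mathsf{back}$.

The possible *moves* of cell $(j,a)$ are as follows.

| Letter | Possible moves |
|---|---|
| $\mathsf{pick}_j$ | keep the status, or open $\to$ active |
| $\mathsf{close}_j$ | keep the status, or active $\to$ closed |
| $\mathsf{pick}_{j-1}$ (if $j\ge2$) | only open $\to$ open |
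| $\mathsf{close}_{j-1}$ | only closed $\to$ open |
| a clause that $a$ satisfies | only open $\to$ open and closed $\to$ closed |
| any other letter | keep the status |

The *letter graph* on $\Sigma$ consists of these edges:

- $\mathsf{home}\to\sigma\to\mathsf{home}$ for $\sigma\in\{\mathsf{pick}_1,\dots,\mathsf{pick}_r,\mathsf{close}_1,\dots,\mathsf{close}_{r-1}\}$,
- $\mathsf{home}\to\psi\to\mathsf{close}_r\to\mathsf{back}\to\mathsf{home}$ for each clause $\psi$,
- $\mathsf{home}\to\mathsf{close}_0$.

The letters $\mathsf{home}$ and $\mathsf{close}_r$ have *parity* 0 and all others have parity 1, so every edge changes the parity. A *sweep* is the word along a walk from $\mathsf{home}$ to $\mathsf{close}_0$, omitting the initial $\mathsf{home}$. A cell *follows* a sweep if it has a sequence of moves for it.

**Lemma 3.** *If $(a_1,\dots,a_r)$ satisfies $\varphi$, then no sweep is followed by all of the cells $(1,a_1),\dots,(r,a_r)$.*

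*Proof.* Suppose these cells follow a sweep, and let $q_1,\dots,q_r$ be their statuses. Say that they are *finished at $t$* if $q_1,\dots,q_{t-1}$ are active and $q_t$ is closed. They are not finished initially. They are finished at 1 just before the final letter $\mathsf{close}_0$. Consider the first letter after which they are finished, say at $t$. This letter changes one of $q_1,\dots,q_t$, which leaves three cases.

- The letter is $\mathsf{pick}_l$. It makes $q_l$ active, so $l<t$. But $q_{l+1}$ is open afterwards, so the cells are not finished at $t$.
- The letter is $\mathsf{close}_l$ with $1\le l<r$. Afterwards $q_{l+1}$ is open, so $t\le l$. The changed status must then be $q_l$, and $t=l$. Before the letter, $q_1,\dots,q_l$ were active and $q_{l+1}$ was closed. So the cells were already finished.
- The letter is $\mathsf{close}_r$. Then $t=r$, and all $r$ cells were active during the preceding letter, which is a clause. Some $a_j$ satisfies this clause, so the cell $(j,a_j)$ had no move.

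Each case is a contradiction. ∎

**Lemma 4.** *If $\varphi$ is unsatisfiable, some sweep is followed by all cells. For this sweep, the number of uses of each edge of the letter graph and of each move of each cell on each letter can be computed in total time $n\cdot\mathrm{poly}(\nu,m)$.*

*Proof.* For $l\le r$, the procedure $\mathit{Visit}(x_1,\dots,x_{l-1})$ does the following for each $x_l\in A_l$ in order.

1. It emits $\mathsf{pick}_l\,\mathsf{home}$, and the cell $(l,x_l)$ becomes active.
2. If $l<r$, it calls $\mathit{Visit}(x_1,\dots,x_l)$. Then it emits $\mathsf{close}_l\,\mathsf{home}$, and $(l,x_l)$ becomes closed.
3. If $l=r$, it emits $\psi\,\mathsf{close}_r\,\mathsf{back}\,\mathsf{home}$ for every clause $\psi$ that $(x_1,\dots,x_r)$ falsifies. There is at least one such clause, and $(r,x_r)$ becomes closed at the last of these $\mathsf{close}_r$.

All other moves keep the status, except for the forced moves from closed to open. The sweep is the output of $\mathit{Visit}()$ followed by $\mathsf{close}_0$.

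By induction, a call at level $l$ starts with all cells of levels $l,\dots,r$ open. It ends with level $l$ closed and all deeper levels open. Throughout the call, a cell $(j,a)$ with $j<l$ is closed, active or open according to whether $a<x_j$, $a=x_j$ or $a>x_j$. So the moves on $\mathsf{pick}$ and $\mathsf{close}$ letters are legal. When a clause is read, the active cells are the $(j,x_j)$, and none of them satisfies it. Hence all cells follow the sweep.

We now count. The occurrences of $\mathsf{pick}_l$, and of $\mathsf{close}_l$ for $l<r$, are indexed by $A_1\times\dots\times A_l$. Those of a clause $\psi$ are indexed by the product of the sets $\{a\in A_j\mid a\text{ does not satisfy }\psi\}$. In each case, the move of $(j,a)$ depends only on the letter and, if the index has a component $x_j$, on how $x_j$ compares to $a$. Each count is thus a product of set sizes, which we obtain from prefix counts over the $A_j$.

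The letter $\mathsf{close}_r$ is read in the same statuses as the clause before it. On it, each cell of level $r$ changes its status exactly $|A_1|\cdots|A_{r-1}|$ times, and all other moves keep the status. An idle letter is read in the status left by the letter before it. Finally, every edge of the letter graph is the only edge into its head or the only edge out of its tail. Its count is therefore the count of a letter. ∎

### The Planning Task

Number the cells $1,\dots,n$. The task $\Pi_{\varphi,r}$ has these variables:

- a *clock* $u$ with domain $\Sigma$,
- for each cell $i$, a variable $v_i$ whose value is a status together with a bit,
- binary *token* variables $z_0,\dots,z_n$.

Initially $u=\mathsf{home}$, all $v_i=(\text{open},0)$, $z_n=1$, and all other $z_i=0$. The goal is $u=\mathsf{close}_0$ and $z_n=1$. To *pass the token from $z_i$ to $z_{i'}$* means to require $z_i=1$ and $z_{i'}=0$ and to swap these values. There are three kinds of operators.

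- For each edge $\sigma\to\sigma'$, a *tick* changes $u$ from $\sigma$ to $\sigma'$ and passes the token from $z_n$ to $z_0$.
- For each move $q\to q'$ of cell $i$ on a letter $\sigma$ of parity $b$, a *step* of cell $i$ requires $u=\sigma$. It changes $v_i$ from $(q,1-b)$ to $(q',b)$ and passes the token from $z_{i-1}$ to $z_i$.
- The operator *escape* changes $u$ from $\mathsf{pick}_1$ to $\mathsf{close}_0$.

Escape costs 1 and all other operators cost 0. A tick to $\mathsf{pick}_1$, one step per cell and escape form a plan, so $h^*\le1$.

For an operator count $y$, let $T_0$ be the total count of all ticks and $T_i$ the total count of all steps of cell $i$. We call $y$ *balanced* if $T_0=T_1=\dots=T_n$.

If $\varphi$ is satisfied by $(a_1,\dots,a_r)$, let $P^*$ be the pattern that consists of $u$ and the variables of the $r$ cells $(j,a_j)$. This pattern does not contain the token. Nothing in its projection stops the clock from ticking before the cells have moved. The next lemma shows that the counts do.

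**Lemma 5.** *If $y$ is balanced and consistent with $P^*$, then $y_{\mathrm{escape}}\ge1$.*

*Proof.* Let $i$ be one of the $r$ cells. In an abstract state, its *lag* is 1 if the bit of $v_i$ differs from the parity of $u$, and 0 otherwise. Every tick flips the lag. Every step of $i$ changes it from 1 to 0. No other operator affects it, since escape preserves the parity of $u$. Call a tick *premature* if it is applied at lag 1. Along any abstract path,
$$\#\text{ticks}-\#\text{steps of }i=\text{final lag}-\text{initial lag}+2\cdot\#\text{premature ticks}.$$
The right-hand side is non-negative on cycles. It is also non-negative on $P^*$-plans, which start at lag 0.

Decompose a flow consistent with $y$ into plans and cycles. The weighted sum of the left-hand sides is $T_0-T_i=0$. So every plan of positive weight has no premature tick and ends at lag 0. This holds for each of the $r$ cells.

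In such a plan, each of these cells makes no step before the first tick and exactly one step after each tick. If the plan did not use escape, its ticks would spell a sweep that all $r$ cells follow, contradicting Lemma 3. So all these plans use escape, and their total weight is 1. ∎

**Lemma 6.** *If $\varphi$ is unsatisfiable, then $h^*=0$. If $\varphi$ is satisfiable, then*
$$\mathrm{OCP}_\pm(\{P^*,\{z_0\},\dots,\{z_n\}\})=h^*=1.$$

*Proof.* In the first case, take the sweep of Lemma 4. For each letter, apply a tick and then one step of each cell in order. This is a plan of cost 0.

In the second case, let $y$ be consistent with the listed patterns. For $i<n$, the variable $z_i$ starts at 0, is raised by operators of total count $T_i$, and is lowered by operators of total count $T_{i+1}$. So $T_i\ge T_{i+1}$. The variable $z_n$ starts and ends at 1, so $T_n=T_0$. Hence $y$ is balanced, and Lemma 5 gives $\mathit{cost}\cdot y\ge1$. The claim follows from (1), admissibility and $h^*\le1$. ∎

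### The Lower Bound

An admissible heuristic *detects* a heuristic $H$ on a class of tasks if it is positive whenever $H$ is positive. Dominating $H$ implies detecting it, and so does approximating it within any factor.

**Theorem 3.** *Assume SETH, and let $k\ge3$ and $\beta>0$. Consider tasks with $s\le4$, $\gamma\le2$ and domains of size at most $\log^2N$. On these tasks, neither of the following is possible in time $O(N^{k-1-\beta})$:*

1. *computing an admissible heuristic that detects $\mathrm{OCP}_\pm(\mathrm{Sys}_k)$;*
2. *given an integer operator count $y$ in binary, distinguishing the case that $y$ is the count of an optimal plan from the case that $y$ is inconsistent with some pattern in $\mathrm{Sys}_k$.*

*Proof.* Let $r=k-1$, and let $\varphi$ have $O(\nu)$ clauses. The task $\Pi_{\varphi,r}$ has $O(n|\Sigma|)$ operators. So $2^{\nu/r}\le N\le2^{\nu/r}\mathrm{poly}(\nu)$, and the task can be built within the same bound. The clock has $m+2r+3=O(\log N)$ values and all other variables have at most six. For large $\nu$ the task therefore belongs to the stated class.

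By Lemma 6, a heuristic as in the first item is positive iff $\varphi$ is satisfiable.

For the second item, evaluate the counting formulas of Lemma 4 on $\varphi$, and let $y$ be the resulting vector, with $y_{\mathrm{escape}}=0$. If $\varphi$ is unsatisfiable, $y$ is the count of an optimal plan, and in particular it is non-negative and balanced. So if $y$ lacks one of these two properties, we report that $\varphi$ is satisfiable. If it has both and $\varphi$ is satisfiable, then $y$ is inconsistent with $P^*$ by Lemma 5.

Either algorithm thus decides satisfiability in time
$$\left(2^{\nu/r}+2^{(1-\beta/r)\nu}\right)\mathrm{poly}(\nu).$$
Since $r\ge2$, and $r$ and $\beta$ do not depend on the clause width, this contradicts SETH. ∎

The count of a plan satisfies every valid operator-counting constraint. The second item therefore also covers discovery algorithms that may answer with a larger pattern, another kind of abstraction, or any valid constraint at all.

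The exponent matches the number of candidates. Without $u$, the causal graph of $\Pi_{\varphi,r}$ has bounded degree. So only $O(N^{k-1})$ patterns in $\mathrm{Sys}_k$ are connected, and disconnected patterns are redundant (Pommerening et al. 2021). In contrast, on the same class of tasks Theorem 2 approximates $\mathrm{OCP}_+(\mathrm{Sys}_k)$ in time $(\log N)^{O(k)}\mathrm{poly}(N)$ for fixed $k$ and $\varepsilon$. The degree of this polynomial does not depend on $k$.

Zero costs are not essential. Give escape cost $2^N$ and all other operators cost 1, which increases the encoding length by only a constant factor. The two cases of Lemma 6 then become $h^*\le N^{O(k)}$ and $\mathrm{OCP}_\pm(\mathrm{Sys}_k)\ge2^N$.

## Tight Bounds for Bounded Tasks

We call a task *bounded* if all its variables are binary, $s\le10$ and $\gamma\le4$. On bounded tasks $\mathrm{Sys}_k^{4,2}=\mathrm{Sys}_k$, so Theorem 2 covers all patterns. For $k=\lfloor\log_2N\rfloor$ these are exactly the projections with at most $N$ states.

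**Theorem 4.** *The following holds on bounded tasks for every fixed $0<\varepsilon<1$.*

1. *$\mathrm{OCP}_+(\mathrm{Sys}_k)$ can be approximated within a factor $1-\varepsilon$ in time $k^{O(k)}\mathrm{poly}(N)$. Unless FPT $=$ W[1], no admissible heuristic computable in time $f(k)\,\mathrm{poly}(N)$ detects $\mathrm{OCP}_\pm(\mathrm{Sys}_k)$.*
2. *For $k=\lfloor\log_2N\rfloor$, $\mathrm{OCP}_+(\mathrm{Sys}_k)$ can be approximated within a factor $1-\varepsilon$ in time $N^{O(\log\log N)}$. Under ETH, no admissible heuristic computable in time $N^{o(\log\log N)}$ detects it.*
3. *For $k=\lfloor\log_2N\rfloor$, $\mathrm{OCP}_\pm(\mathrm{Sys}_k)$ can be computed in time $N^{O(\log N)}$. Under ETH, no admissible heuristic computable in time $N^{o(\log N)}$ detects it.*

*Proof.* The upper bounds for $\mathrm{OCP}_+$ follow from Theorem 2. The one for $\mathrm{OCP}_\pm$ follows by solving the LP (1) over all $N^{O(\log N)}$ patterns.

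For the lower bounds we replace non-binary variables by binary ones. A variable with $D$ values becomes two groups of $\lceil\sqrt D\rceil$ bits, and each value is represented by exactly one true bit in each group. A precondition or goal tests the two true bits. An effect clears the old bits and sets the new ones where they differ. This is well defined because our operators have a precondition on every variable they change. If a pattern is replaced by all bits of its variables, the reachable part of its projection stays the same up to renaming. In all three constructions below, the encoded task is bounded.

*Item 3.* Let $\varphi$ be a 3-CNF formula with $O(\nu)$ clauses, and let $r=\lceil\sqrt\nu\rceil$. Encode the clock and the cells of $\Pi_{\varphi,r}$. The task has size $2^{O(r)}$. Since $|\Sigma|=O(r^2)$, the pattern $P^*$ becomes a pattern of $O(r)$ bits. Pad the task with unused variables so that $N=2^{\Theta(r)}$ and $\lfloor\log_2N\rfloor$ is at least this number of bits. By Lemma 6, a detecting heuristic decides whether $\varphi$ is satisfiable. Time $N^{o(\log N)}$ would be $2^{o(\nu)}$.

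*Item 2.* Now let $r=\lceil2\nu/\log_2\nu\rceil$, so that $n=O(\nu^{3/2})$. Replace the token variables by one variable $z$ with values $0,\dots,n$ that stores the position of the token. Then $h^*=0$ still holds for unsatisfiable $\varphi$.

For satisfiable $\varphi$, every $(P^*\cup\{z\})$-plan is a $P^*$-plan with a balanced count. By Lemma 5 it uses escape. So this single projection has value 1, and $\mathrm{OCP}_+$ is positive on every collection that contains it.

After encoding, this pattern has $O(r+\sqrt n+\sqrt{|\Sigma|})=O(r)$ bits. Pad the task to $N=2^{\Theta(r)}$ as before. Time $N^{o(\log\log N)}$ would be $2^{o(r\log r)}=2^{o(\nu)}$.

*Item 1.* We reduce from Multicolored Clique, with the color classes of the graph as $A_1,\dots,A_r$. Replace the clause letters by one letter for each pair of colors. All cells keep their status on these letters.

For each edge $e$ between two classes, add a *monitor*. It has its own token variable, placed on the ring after those of all cells, and a variable that holds only a bit. A monitor has one step for each letter, which updates this bit and passes the token just as a step of a cell does. The exception is the letter for the colors of $e$, for which it has four steps. Each of them additionally requires $v_i=(q,1)$ for one endpoint $i$ of $e$ and one $q\in\{\text{open},\text{closed}\}$.

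Suppose there is no multicolored clique. Then every tuple $(x_1,\dots,x_r)$ contains a non-adjacent pair, and we use the letters of such pairs as the falsified clauses in Lemma 4. When such a letter is read, every edge between the two classes has an endpoint that is not active. So all monitors can step, and $h^*=0$.

Suppose instead that $(a_1,\dots,a_r)$ is a clique. Let $P^*$ consist of $u$, the variables of its $r$ cells and the monitors of its $\binom r2$ edges. The token projections again force balanced counts, now including the monitors. The lag argument of Lemma 5 shows that each cell and each monitor in $P^*$ steps exactly once per tick. When the letter for a pair of colors is read, no status changes, and the step of the corresponding monitor shows that one of the $r$ cells is not active. This is the only property of clause letters that the proof of Lemma 3 uses. Hence Lemmas 5 and 6 carry over, and $\mathrm{OCP}_\pm$ is positive.

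Since $|\Sigma|=O(r^2)$, the encoded pattern has $k=O(r^2)$ bits, and the task has polynomial size. This is a parameterized reduction. ∎

## Future Work

The bound of Theorem 1 is a worst case, and its constants are large. In an implementation, the scores could order the candidates in the incremental algorithm of Pommerening et al. (2021). Whether this pays off on benchmarks remains to be tested.

Our lower bounds use tasks whose cheapest plans are long, with length growing like $N^{\Theta(k)}$ in Theorem 3. We do not know whether general cost partitioning can be dominated faster on tasks that have short optimal plans. We also leave open whether some form of Lemma 2 holds for merge-and-shrink abstractions, where a small abstraction can depend on many variables.

## Conclusions

With non-negative costs, the flow computed by a pricing problem identifies the few non-goal variables that can substantially lower the throughput of a pattern. For bounded domains, preconditions and numbers of goal variables per pattern, this makes a near-optimal cost partition over all patterns of size $k$ fixed-parameter tractable. With general costs, exact operator counts let a small projection synchronize its variables, and under SETH no admissible heuristic can match the resulting estimates much faster than by trying all candidate patterns. On bounded tasks and under ETH, the two settings need time $N^{\Theta(\log\log N)}$ and $N^{\Theta(\log N)}$ for the projections with at most $N$ states.
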